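# The Strength of the Semidefinite k-Partition Relaxation: A Proof Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on interference in GSM frequency planning can be computed from the semidefinite relaxation of the minimum $k$-partition problem. To explain their quality, Eisenblätter showed that the relaxation satisfies every hypermetric inequality up to an explicit shift. He also found the exact worst violations of the triangle and clique inequalities, which stay below $\sqrt2-1$ and $\frac12$. His proofs of the exact values use semidefinite duality, Schur complements, and separate matrices for the different cases.

We give a shorter, elementary proof of these results for all $n\ge k\ge3$. The slack of a shifted hypermetric inequality is a multiple of the squared length of a vector. For weights $0,\pm1$, the Euclidean triangle inequality bounds this length, and one configuration of vectors attains the bound. As a by-product, we obtain a necessary and sufficient condition for a shifted 2-partition inequality to be tight.

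## 1 Introduction

A cellular network has many more transmitters than frequencies, so some interference is usually unavoidable. To judge a frequency plan, one needs a lower bound on how much.

### 1.1 Frequency Planning and Lower Bounds

If only interference between transmitters on the same frequency is counted, then assigning $k$ frequencies is a minimum $k$-partition problem. Eisenblätter [6] obtained substantial lower bounds for realistic networks from the semidefinite relaxation introduced in [7, 8]. His main result says that this relaxation nearly satisfies the hypermetric inequalities of the $k$-partition polytope, with sharp constants for triangles and cliques. It consists of Props. 3–5 of [6], together with the more general Props. 6–8 on which the sharp constants rest.

### 1.2 The Earlier Proof

In [6], the shifted inequalities follow in one step from positive semidefiniteness, and we retain that step. The work lies in the sharp bounds. For these, [6] derives a semidefiniteness criterion for block matrices from the Schur complement theorem, sets up a pair of dual programs, and exhibits matching solutions case by case. We know of no later simplification. Work related to our argument is discussed in Secs. 3 and 5.

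### 1.3 Sketch of Results

We assume $n\ge k\ge3$ throughout. Our Props. 1–7 contain Props. 3–9 of [6], in the same order and with the same constants. All the sharp bounds for the relaxation follow from one fact, Lemma 2, which determines how close two sums of unit vectors can be when all scalar products are at least $-1/(k-1)$.

Some statements become stronger at no extra cost. The triangle bound includes $k=3$. Proposition 5 replaces a list of sufficient conditions by an equivalence. Proposition 7 shows that the linear and semidefinite relaxations are incomparable for $n\ge k+3$, where [6] assumes $k\ge4$ and $n>k^2$.

### 1.4 Preliminaries

Let $V=\{1,\dots,n\}$ be the vertex set of the complete graph $K_n$. For disjoint $S,T\subseteq V$, we write $E(S)$ for the edges inside $S$ and $[S,T]$ for those between $S$ and $T$. For an edge set $F$, put $z(F)=\sum_{ij\in F}z_{ij}$.

We need only one fact about positive semidefinite matrices: they are exactly the Gram matrices of vectors in a Euclidean space. No result of [6] is used in the proofs.

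## 2 The k-Partition Polytope

Encode a partition of $V$ into at most $k$ classes by setting $z_{ij}=1$ if $i$ and $j$ share a class, and $z_{ij}=0$ otherwise. The convex hull of these vectors is $\mathcal P_{\le k}(K_n)$. Its points satisfy the *triangle* and *clique inequalities* [2]:

$$z_{ij}+z_{jl}-z_{il}\le1\qquad\text{for distinct } i,j,l\in V, \tag{1}$$

$$z(E(Q))\ge1\qquad\text{for } Q\subseteq V,\ |Q|=k+1. \tag{2}$$

The linear relaxation $\mathcal P^{LP}_{\le k}(K_n)$ consists of the points of $[0,1]^{E(K_n)}$ satisfying (1) and (2).

Both families belong to a larger class of valid inequalities [3]. For vertex weights $b\in\mathbb R^n$, write

$$\eta=\sum_i b_i,\qquad q=\sum_i b_i^2,\qquad h_b(z)=\sum_{i<j}b_ib_jz_{ij}.$$

**Definition 1.** *For $b\in\mathbb Z^n$ with $\eta\ge0$, the* hypermetric inequality *is*

$$h_b(z)\ \ge\ \sum_{i<j}b_ib_j-f_{hm}(\eta,k), \tag{3}$$

*where $f_{hm}(\eta,k)$ is the maximum of $\sum_{a<c}x_ax_c$ over non-negative integers $x_1,\dots,x_k$ with sum $\eta$.*

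The condition $\eta\ge0$ is only a choice of sign, since $h_{-b}=h_b$.

## 3 The Semidefinite Relaxation in Vector Form

The relaxation $\Theta_{k,n}$ studied in [6] consists of the points with coordinates $z_{ij}=((k-1)X_{ij}+1)/k$, where $X$ is positive semidefinite, $X_{ii}=1$, and $X_{ij}\ge-1/(k-1)$.

Call unit vectors $v_1,\dots,v_n$ *admissible* if $\langle v_i,v_j\rangle\ge-1/(k-1)$ for all $i,j$. Then $z\in\Theta_{k,n}$ if and only if there are admissible vectors with

$$k\,z_{ij}=1+(k-1)\langle v_i,v_j\rangle\qquad\text{for all } i\ne j. \tag{4}$$

**Lemma 1.** *If $z$ and the unit vectors $v_i$ satisfy (4), then for every $b\in\mathbb R^n$,*

$$h_b(z)=\frac{\eta^2-kq}{2k}+\frac{k-1}{2k}\,\Big\|\sum_i b_iv_i\Big\|^2. \tag{5}$$

*Proof.* With $z_{ii}=1$, equation (4) also holds for $i=j$. Multiply it by $b_ib_j$ and sum over all ordered pairs. This gives $k\,(q+2h_b(z))=\eta^2+(k-1)\|\sum_i b_iv_i\|^2$. □

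This is the computation behind [6, Prop. 3], except that we keep the slack. It also reflects the known form $kZ-J\succeq0$ of the semidefinite constraint, where $Z=(z_{ij})$ and $J$ is the all-ones matrix; see, for example, [4].

## 4 Comparing $\Theta_{k,n}$ with $\mathcal P_{\le k}(K_n)$

Dropping the last term of (5) gives the shifted hypermetric inequalities.

**Proposition 1.** *For every $b\in\mathbb R^n$ and every $z\in\Theta_{k,n}$,*

$$h_b(z)\ \ge\ \frac{\eta^2-kq}{2k}. \tag{6}$$

The size of the shift comes from counting pairs.

**Proposition 2.** *Let $b\in\mathbb Z^n$ with $\eta\ge0$, and let $r=\eta\bmod k$. The right-hand side of (3) exceeds that of (6) by exactly $r(k-r)/(2k)$. This is at most $k/8$, with equality if and only if $r=k/2$.*

*Proof.* Let $x$ attain $f_{hm}(\eta,k)$. Since $2\sum_{a<c}x_ax_c=\eta^2-\sum_a x_a^2$, it minimizes $\sum_a x_a^2$. Its entries differ by at most one, for otherwise moving a unit from a largest to a smallest entry would reduce this sum. Thus $r$ entries exceed the other $k-r$ by one, and

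$$k\sum_a x_a^2-\eta^2=\sum_{a<c}(x_a-x_c)^2=r(k-r).$$

Using $2\sum_{i<j}b_ib_j=\eta^2-q$, the right-hand side of (3) becomes

$$\frac12\Big(\sum_a x_a^2-q\Big)=\frac{\eta^2-kq}{2k}+\frac{r(k-r)}{2k}.$$

Finally, $r(k-r)=k^2/4-(r-k/2)^2$. □

For (1) and (2), the worst violations are as follows.

**Proposition 3.** *Every $z\in\Theta_{k,n}$ satisfies*

$$z_{ij}+z_{jl}-z_{il}\ \le\ 1+\frac{\sqrt{2(k-2)(k-1)}-(k-2)}{k}\ <\ \sqrt2 \tag{7}$$

*for distinct $i,j,l\in V$, and*

$$z(E(Q))\ \ge\ 1-\frac{k-1}{2k}\ >\ \frac12 \tag{8}$$

*for $Q\subseteq V$ with $|Q|=k+1$. For each such triple or set, some point of $\Theta_{k,n}$ attains the non-strict bound.*

Here (8) is the case $t=k+1$ of Prop. 4 below, and (7) is the case $S=\{j\}$, $T=\{i,l\}$ of Prop. 6. The next three propositions are proved together in Sec. 5.

**Proposition 4.** *If $Q\subseteq V$ has size $t\ge k$, then the minimum of $z(E(Q))$ over $\Theta_{k,n}$ is $t(t-k)/(2k)$.*

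For disjoint $S,T\subseteq V$, denote the left-hand side of the 2-partition inequality by

$$g_{S,T}(z)=z(E(S))+z(E(T))-z([S,T]).$$

It equals $h_b(z)$ when $b$ is $1$ on $T$, $-1$ on $S$, and $0$ elsewhere.

**Proposition 5.** *Let $S,T\subseteq V$ be disjoint, of sizes $1\le s\le t$. Then*

$$g_{S,T}(z)\ \ge\ \frac{(t-s)^2-k(t+s)}{2k} \tag{9}$$

*holds on $\Theta_{k,n}$. Equality is attained if and only if*

$$t(k-t)\le s^2(k-1). \tag{10}$$

Condition (10) clearly holds if $t\le s^2$. Rewritten as $k(t-s^2)\le t^2-s^2$, it is also seen to hold if $s=1$ and $t\ge k-1$, or if $t>s^2$ and $k\le(t^2-s^2)/(t-s^2)$. This covers all cases of [6, Prop. 7]. The further assumption $s+t\le k$, made there for $s\ge2$, is not needed.

**Proposition 6.** *Let $S,T\subseteq V$ be disjoint, with $|S|=1$ and $2\le t=|T|\le k-1$. Then*

$$\min_{z\in\Theta_{k,n}}g_{S,T}(z)=-1-\frac{\sqrt{t(k-t)(k-1)}-(k-t)}{k}\ >\ -\sqrt t. \tag{11}$$

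We close this section by comparing the two relaxations. The attained bound in (7) exceeds $1$, because $2(k-1)>k-2>0$. Hence $\Theta_{k,n}\not\subseteq\mathcal P^{LP}_{\le k}(K_n)$.

In the other direction, the point with all coordinates $1/\binom{k+1}{2}$ lies in $\mathcal P^{LP}_{\le k}(K_n)$. For $b=(1,\dots,1)$, the right-hand side of (6) minus its left-hand side at this point is

$$\frac{n(n-k)}{2k}-\frac{n(n-1)}{k(k+1)}=\frac{n(k-1)(n-k-2)}{2k(k+1)}.$$

This is positive for $n\ge k+3$, which proves the following.

**Proposition 7.** *If $k\ge3$ and $n\ge k+3$, then neither of $\Theta_{k,n}$ and $\mathcal P^{LP}_{\le k}(K_n)$ contains the other.*

## 5 Proving Tightness Using Vector Lengths

Write $v(A)=\sum_{i\in A}v_i$. By Lemma 1, minimizing $g_{S,T}$ means bringing $v(S)$ and $v(T)$ as close together as possible.

**Lemma 2.** *Let $S,T\subseteq V$ be disjoint, of sizes $0\le s\le t$ with $t\ge1$. Define $\ell\ge0$ by*

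$$\ell^2=\max\Big\{s^2,\ \frac{t(k-t)}{k-1}\Big\}.$$

*The minimum of $\|v(T)-v(S)\|$ over all admissible vectors is $\ell-s$.*

*Proof.* Admissible vectors satisfy $\|v(S)\|\le s$ and

$$\|v(T)\|^2=t+\sum_{i,j\in T,\ i\ne j}\langle v_i,v_j\rangle\ \ge\ t-\frac{t(t-1)}{k-1}=\frac{t(k-t)}{k-1}. \tag{12}$$

If $\ell>s$, then (12) says $\|v(T)\|\ge\ell$, and so $\|v(T)-v(S)\|\ge\ell-s$. If $\ell=s$, this lower bound is trivial.

It remains to attain the bound. For $t=1$ we have $\ell=1$, and we take all $v_i$ equal. For $t\ge2$, we open the vectors of $T$ like the ribs of an umbrella until their sum has length $\ell$, and put all other vectors on the shaft.

Explicitly, let $u_i$, $i\in T$, be unit vectors forming a regular simplex centered at the origin, and let $e$ be a unit vector orthogonal to them. Both terms in the definition of $\ell^2$ are at most $t^2$, so we may define unit vectors

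$$v_i=\frac{\ell}{t}\,e+\sqrt{1-\frac{\ell^2}{t^2}}\;u_i\quad(i\in T),\qquad v_j=e\quad(j\notin T).$$

Then $v(T)=\ell e$ and $v(S)=se$, at distance $\ell-s$. Every scalar product involving a vertex outside $T$ is non-negative. Those between distinct vertices of $T$ have a common value $c$, and

$$t+t(t-1)c=\|v(T)\|^2=\ell^2\ \ge\ t-\frac{t(t-1)}{k-1}.$$

Hence $c\ge-1/(k-1)$, and the vectors are admissible. □

Under the assumptions of Lemma 2, the two lemmas give

$$\min_{z\in\Theta_{k,n}}g_{S,T}(z)=\frac{(t-s)^2-k(t+s)+(k-1)(\ell-s)^2}{2k}. \tag{13}$$

The remaining proofs are substitutions into this formula.

*Proof (of Prop. 4).* Take $S=\emptyset$ and $T=Q$. Since $t\ge k$, we have $\ell=s=0$, and (13) equals $t(t-k)/(2k)$. □

*Proof (of Prop. 5).* By (13), inequality (9) is valid, and equality is attained exactly when $\ell=s$. This is condition (10). □

*Proof (of Prop. 6).* Here $s=1$ and $t(k-t)-(k-1)=(t-1)(k-1-t)\ge0$, so $(k-1)\ell^2=t(k-t)$. Put $R=(k-1)\ell=\sqrt{t(k-t)(k-1)}$. The numerator in (13) is

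$$(t-1)^2-k(t+1)+t(k-t)-2R+(k-1)=-2(t+R).$$

Thus the minimum is $-(t+R)/k$, which is the value in (11). By the inequality of arithmetic and geometric means, strict because $t\ne1$,

$$\frac{t+R}{\sqrt t}=\sqrt{t\cdot1}+\sqrt{(k-t)(k-1)}\ <\ \frac{t+1}{2}+\frac{2k-t-1}{2}=k.$$

So the minimum exceeds $-\sqrt t$. □

*Remark 1.* The ingredients of Lemma 2 have precedents. Expanding the squared length of a sum, as in (12), is the standard argument behind the constant $-1/(k-1)$ in [7, 8]. In the cases with $s\le1$ treated in [6], the Gram matrices of our vectors on $S\cup T$ are Eisenblätter's primal solutions.

For $k=2$, objectives with product weights $b_ib_j$ were studied by Delorme and Poljak [5] and Laurent and Poljak [9]. There the answer depends on whether one weight dominates all the others together. Our alternative $\ell>s$ or $\ell=s$ is the analogue, with $v(T)$ in the role of the dominant term. Bhardwaj, Gogoi, and Narayanan [1] carry balance and dominance conditions over to general $k$ by means of normal-cone certificates. Their conditions guarantee an integral optimum, whereas the points attaining (7) and (8) are necessarily fractional.

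## 6 Conclusion

For $n\ge k\ge3$, the shifted hypermetric inequalities of [6] express that a squared length is non-negative. The sharp triangle, clique, and 2-partition bounds are instances of the single formula (13). Its proof needs no dual program and no test of a matrix for semidefiniteness.

Up to replacing $b$ by $-b$, formula (13) covers every non-zero $b\in\{0,\pm1\}^n$. For other integral weights, Props. 1 and 2 bound the violation, as in [6], but we have not determined its exact value.
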